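# Two-Level LoRA Learns Its Ranks from Random Initialization: Exact Recovery and a Step-Size Threshold in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-level LoRA fine-tunes a model with one low-rank adapter shared by all clients and one private adapter per client. It was proposed with the claim that training selects the right ranks automatically. The objective cannot explain this: when both ranks are over-specified, it has global minimizers with the wrong ranks. We prove that the training dynamics do explain it, for multivariate linear regression with isotropic inputs.

Suppose each client's target is a common low-rank matrix plus a private one, with nonzero singular values in $[1/\kappa,\kappa]$. Suppose there are at least $\mathrm{poly}(\kappa)$ clients, their private subspaces have overlap at most $1/\mathrm{poly}(\kappa)$, and the common step size is at least $\mathrm{poly}(\kappa)$ times the private one. Then gradient flow from independent standard LoRA initializations converges to exactly the common and private matrices. This holds with probability tending to one as the input dimension grows, with the other parameters fixed. The ranks may be over-specified by any amount, and no orthogonality, regularizer or small initialization is needed.

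For orthogonal features and private adapters wide enough to fit alone, we find a sharp transition at equal step sizes. Just above it the split is exact, and below it the common adapter stays asymptotically zero. The recovery results carry over to the stochastic federated algorithm with sufficiently small, decreasing steps.

## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2021) trains a product of two thin matrices on top of a frozen weight. In federated fine-tuning, different clients need different ranks, and these are not known in advance. HETLoRA (Cho et al., 2024) assigns ranks and then prunes them. PF2LoRA (Hao et al., 2025) instead gives client $k$ the update $BA+D_kC_k$, where $BA$ is common and $D_kC_k$ is private. Hao et al. report that this parameterization learns the ranks with no pruning and no penalty.

Their analysis leaves open why this should happen. Their convergence theorem treats one client and assumes strong convexity in the private variables. That assumption fails for LoRA, because the loss is constant on $\{D_k=0\}$. Their regression analysis concerns what the adapters can represent, not what training finds.

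There is also a basic obstacle. Suppose the targets are $S_0+S_k$ and both levels have a spare rank. For every rank-one matrix $E$, the choice
$$BA=S_0+E,\qquad D_kC_k=S_k-E$$
fits all clients perfectly. So no argument about global minimizers, or about the absence of bad local minima, can show that the ranks are learned. Nor can it show that the common adapter, which is all a new client would receive, holds the common knowledge. One has to follow the trajectory.

We do so in the regression setting that Hao et al. use to explain their method. All results assume isotropic inputs and independent initializations, and are asymptotic in the input dimension. Our contributions are as follows.

- **Exact rank learning (Theorem 4.2).** If the private subspaces are diverse enough and the common step size is large enough, gradient flow converges to $BA=S_0$ and $D_kC_k=S_k$. Both requirements depend only on the range of the singular values. The limit has no error term, although the initialization has constant scale.
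- **A sharp step-size threshold (Theorem 5.2).** Consider orthogonal features with arbitrary fixed strengths and any $M\ge2$ clients. Recovery is exact on an interval of step-size ratios with left endpoint $1$. Below $1$, private adapters that have enough room absorb the common part, and the common adapter learns asymptotically nothing.
- **A guarantee for PF2LoRA (Theorem 6.1).** Both recovery results hold for the stochastic algorithm with sufficiently small, decreasing steps. This includes label noise, local steps, factor averaging and the hypergradient correction.

To our knowledge, these are the first guarantees that gradient training from random initialization separates common from private adapters when the ranks at both levels are unknown.

## 2 Related Work

**Shared and private low-rank structure.** Block et al. (2024) study a shared matrix with symmetric task adapters of the correct rank. They show that the global minimizer is essentially unique for three or more generic tasks, and that second-order stationary points are global minimizers for two tasks. He et al. (2026) recover a shared row space from contrasts between clients by a matrix decomposition program.

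JIVE (Lock et al., 2013), personalized PCA (Shi & Al Kontar, 2024) and heterogeneous matrix factorization (Shi et al., 2023) separate shared and unique subspaces under an orthogonality constraint. The last of these proves convergence from a small initial optimality gap and leaves random initialization open. Our model is different, but our overlap parameter is a two-sided version of their misalignment parameter.

**Dynamics of matrix factorization.** A single over-parameterized factorization is biased toward low rank under small initialization (Li et al., 2018; Stöger & Soltanolkotabi, 2021). H. Chen et al. (2023) treat large initialization, and Xu et al. (2025) analyze LoRA from small initialization. Saxe et al. (2022) describe learning in multi-path linear networks as a race between pathways, assuming jointly diagonalizable data and decoupled initial weights. The race behind Theorem 5.2 is their idea. Theorem 4.2 concerns data with no common singular basis.

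**Tools.** We use several known ideas:

- the conservation law for factorized flows (Arora et al., 2018; Du et al., 2018);
- the Riccati structure of a flow with isotropic imbalance (Tarmoun et al., 2021);
- linear convergence due to imbalance (Xiong et al., 2024);
- invariant cones defined by quadratic forms (Lewowicz, 1980);
- leave-one-out comparison for random initialization (Y. Chen et al., 2019).

The versions we need are proved below.

## 3 Preliminaries

**Regression model.** After subtracting the frozen model, client $k\in[M]$ draws $x\sim\mathcal N(0,I_n)$ and observes $y=W_kx+\text{noise}$. The noise is centered Gaussian and independent of $x$. The targets are
$$W_k=S_0+S_k\in\mathbb R^{m\times n}.$$

**Two-level LoRA.** Write $(D_0,C_0)=(B,A)$. Adapter $i\in\{0,\dots,M\}$ has factors $D_i\in\mathbb R^{m\times r_i}$ and $C_i\in\mathbb R^{r_i\times n}$, where $r_0=r$ and $r_k=\tilde r$. Let $\theta$ collect all factors, and set
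$$R_k=W_k-BA-D_kC_k,\qquad R_0=\frac1M\sum_{k=1}^MR_k,\qquad F(\theta)=\frac1{2M}\sum_{k=1}^M\|R_k\|_F^2 .$$
Up to an additive constant, $F$ is the average population loss.

**Gradient flow.** PF2LoRA uses step size $\eta$ for the common adapter and $\alpha$ for the private ones. Put $\rho=\eta/\alpha$. Its small-step limit is
$$\dot D_i=\rho_iR_iC_i^\top,\qquad \dot C_i=\rho_iD_i^\top R_i,\qquad \rho_0=\rho,\quad\rho_k=1. \tag{1}$$
This is the gradient flow of $F$ for the norm
$$|\theta|_*^2=\rho^{-1}\|(B,A)\|_F^2+M^{-1}\sum_{k}\|(D_k,C_k)\|_F^2,$$
and $\nabla F$ always refers to this norm.

**Initialization.** As in standard LoRA, $D_i(0)=0$ and $C_i(0)$ has i.i.d. $\mathcal N(0,1/n)$ entries. The adapters are initialized independently. Using variance $a^2/n$ instead amounts to dividing the targets by $a^2$ and rescaling time.

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. A bar denotes the average over $k\in[M]$. The orthogonal projectors onto the column and row spaces of $S_i$ are $P_i$ and $\Pi_i$. The projector onto the current row space of $C_i$ is $Q_i$. We put $P^\perp=I-P$ and $\Delta_i=S_i-D_iC_i$.

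"With high probability" means with probability tending to one as $n\to\infty$, with $M,r,\tilde r,\rho,\kappa$ fixed. The output dimension $m$ and the targets may vary with $n$, subject to the stated assumptions.

## 4 Automatic Rank Learning

A wrong split needs a matrix $E$ that every private adapter can cancel. The following quantity measures how far the adapters are from being able to do so:
$$\lambda(\theta)=\min_{\|E\|_F=1}\Big\{\|P_0^\perp EQ_0^\perp\|_F^2+\frac1M\sum_{k=1}^M\|P_k^\perp EQ_k^\perp\|_F^2\Big\}\ \ge\ 1-\|\bar P\|-\|\bar Q\|. \tag{2}$$
The inequality follows from $\|P^\perp EQ^\perp\|_F^2\ge\|E\|_F^2-\|PE\|_F^2-\|EQ\|_F^2$. By Lemma A.2, every zero-loss point with $\lambda>0$ has exactly the right split.

We say that the flow **learns the split** if it converges exponentially fast to a point where
$$BA=S_0,\qquad D_kC_k=S_k\quad\text{for all }k,$$
every $C_i$ has full row rank, and $\lambda>0$.

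**Assumption 4.1.** (i) The nonzero singular values of $S_0,\dots,S_M$ lie in $[1/\kappa,\kappa]$. (ii) $r\ge\operatorname{rank}S_0$ and $\tilde r\ge\max_{k\ge1}\operatorname{rank}S_k$.

Define the **overlap** of the private parts by
$$\mu=\max\{1/M,\ \|\bar P\|,\ \|\bar\Pi\|\}.$$

**Remark.** Small overlap says that no direction is private to a large fraction of the clients. For independent uniformly random private subspaces, $\mu\to1/M$ as $m,n\to\infty$. Individual angles are unrestricted. In particular, $S_k$ may cancel part of $S_0$, so that client $k$ needs a smaller rank than the common adapter.

**Theorem 4.2 (Exact rank learning).** *There is a function $K(\kappa)$, bounded by a polynomial in $\kappa$, with the following property. Suppose Assumption 4.1 holds, $\mu\le1/K(\kappa)$ and $\rho\ge K(\kappa)$. Then with high probability the flow (1) learns the split. In particular, its limit satisfies*
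$$\operatorname{rank}(BA)=\operatorname{rank}S_0,\qquad\operatorname{rank}(D_kC_k)=\operatorname{rank}S_k .$$
*Moreover, $\sup_{t\ge K(\kappa)\log n}\max_i\|\Delta_i(t)\|_F\to0$ in probability.*

**Remark.** The constant $K$ does not depend on the ranks, the number of clients or the gaps between singular values. There is no upper bound on $\rho$. The theorem covers lightweight private adapters, $\tilde r<r$, including those too narrow to fit their clients alone.

The proof, in Appendix B, has three parts.

1. The common adapter approximates $S_0$ while the private adapters are still almost zero.
2. Each private adapter then finds all of its own directions. Its initial correlation with them is only of order $n^{-1/2}$, while the common adapter perturbs it by a constant amount for a time of order $\log n$. We handle this with an indefinite quadratic form that increases along an adjoint flow.
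3. Up to a small error, the spare rows of each private adapter stay in the random subspace where they started. These subspaces are nearly orthogonal across clients, so $\|\bar Q\|$ stays small and (2) forces the exact split.

## 5 The Step-Size Threshold

Theorem 4.2 needs the common adapter to be the faster one. We now show that such a condition is necessary, and we locate the transition exactly for orthogonal features.

**Assumption 5.1.** $M\ge2$ and
$$W_k=\sum_{j:\,k\in\mathcal K_j}\sigma_ju_jv_j^\top .$$
Here $u_1,\dots,u_J$ and $v_1,\dots,v_J$ are orthonormal families. The number $J$, the strengths $\sigma_j>0$ and the nonempty sets $\mathcal K_j\subseteq[M]$ do not depend on $n$.

Call feature $j$ *unanimous* if $\mathcal K_j=[M]$, and let $L$ be the sum of the unanimous terms. Let $\pi$ be the largest fraction $|\mathcal K_j|/M$ among the other features, or $0$ if there are none. Then $\pi<1$, so the interval $(1,1/\pi)$ is never empty.

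**Theorem 5.2 (Transition at equal step sizes).** *Suppose Assumption 5.1 holds.*

*(a) Let $1<\rho<1/\pi$, $r\ge\operatorname{rank}L$ and $\tilde r\ge\max_k\operatorname{rank}(W_k-L)$. With high probability the flow learns the split $S_0=L$, $S_k=W_k-L$.*

*(b) Let $0<\rho<1$ and $\tilde r\ge\max_k\operatorname{rank}W_k$. With high probability the flow converges to a point of zero loss, but $\sup_{t\ge0}\|B(t)A(t)\|\to0$ in probability.*

**Remark.** The loss tends to zero on both sides of the transition, so it does not reveal the failure. In case (b), every client stores its own copy of $L$. The bilevel formulation of PF2LoRA suggests making the private level the fast one. For separating common from private knowledge, Theorem 5.2 shows that this can be the wrong order.

## 6 A Guarantee for PF2LoRA

Let $\ell_k$ be the squared loss $\frac12|y-(BA+D_kC_k)x|^2$, averaged over a minibatch. Write $\theta_0$ for a client's copy of $(B,A)$, and $\theta_k=(D_k,C_k)$. One local step of Algorithm 1 of Hao et al. (2025) uses four fresh minibatches:
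$$\begin{aligned}
\theta_k^+&=\theta_k-\alpha\nabla_{\theta_k}\ell_k(\theta_0,\theta_k;\mathcal B_1),\\
\theta_0^+&=\theta_0-\eta\nabla_{\theta_0}\ell_k(\theta_0,\theta_k^+;\mathcal B_2)+\alpha\eta\,\nabla^2_{\theta_0\theta_k}\ell_k(\theta_0,\theta_k;\mathcal B_3)\,\nabla_{\theta_k}\ell_k(\theta_0,\theta_k^+;\mathcal B_4).
\end{aligned}$$
A round consists of $I_0$ local steps, after which the server averages $B$ and $A$ separately.

**Theorem 6.1 (The stochastic algorithm).** *Fix a problem instance and an initialization from which (1) learns the split. Fix any $I_0$, batch size and noise level. In round $t$, use $\alpha_t=(t+t_0)^{-3/4}$ and $\eta_t=\rho\alpha_t$. With probability tending to one as $t_0\to\infty$, PF2LoRA converges to a point with $BA=S_0$ and $D_kC_k=S_k$ for all $k$.*

**Remark.** Theorems 4.2 and 5.2(a) supply such initializations with high probability. The hypergradient correction is of second order in the step size and plays no part in selecting the ranks.

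## 7 Conclusion

In linear regression, two-level LoRA can learn the common and private parts exactly, and with them their ranks. A faster common adapter claims the shared directions first. Independent initialization then keeps the clients from agreeing on a spurious direction.

Our results are limited to linear models with isotropic inputs. They give no explicit bound on the required dimension or on $t_0$. We determine the exact transition only for orthogonal features, and the best dependence of $K$ on $\kappa$ remains open.

## Impact Statement

This work is theoretical. It describes what the common adapter contains in the limit, and it should not be read as a privacy guarantee for the messages sent during training.

## Appendix A: Basic Lemmas

The flow exists for all time, since $|\theta(t)-\theta(0)|_*^2\le tF(\theta(0))$. Differential inequalities for norms are meant almost everywhere.

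Put $\epsilon=n^{-1/2}$ and $\Lambda=\log(1/\epsilon)$. Let $\mathcal V$ be the sum of the row spaces of the $S_i$, and let $\Pi_{\mathcal V}$ be its projector. This space has bounded dimension. We use two kinds of events.

- **(G1)** For all $i,l$: $\|C_i(0)C_l(0)^\top-\mathbf 1_{i=l}I\|\le h\epsilon$ and $\|C_i(0)\Pi_{\mathcal V}\|\le h\epsilon$.
- **(G2)** $\sigma_{\min}(C_i(0)V)\ge\epsilon/h$, for a specified matrix $V$ that has at most $r_i$ orthonormal columns and is independent of $C_i(0)$.

Their probabilities tend to one as $h\to\infty$, uniformly in $n$. For (G1) this follows from second moments. For (G2) it holds because $C_i(0)V/\epsilon$ is a standard Gaussian matrix of bounded size.

Each proof uses (G2) at most $M+1$ times. It therefore suffices to fix $h$ and argue on these events for all large $n$. The notations $O(\cdot)$ and $o(\cdot)$ may depend on $h$ and the fixed parameters, but not on $m$.

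Differentiating (1) gives the conservation law
$$C_iC_i^\top-D_i^\top D_i=I+\Xi_i,\qquad\Xi_i\text{ constant},\quad\|\Xi_i\|\le h\epsilon\le\tfrac12. \tag{3}$$
In particular $C_iC_i^\top\succeq I/2$. We call $T_i=R_i+D_iC_i$ the *effective target* of adapter $i$.

**Lemma A.1 (Bounded factors).** *Let $\tau\ge1$. Suppose $\|T_i\|\le\tau$ on a time interval and $\|D_i\|^2\le2\tau$ at its start. Then $\|D_i\|,\|C_i\|\le2\sqrt\tau$ throughout.*

*Proof.* Testing (1) against a top singular pair of $D_i$ and using (3) gives $\frac d{dt}\|D_i\|\le\rho_i(\tau\|C_i\|-\|D_i\|^3)$. Also $\|C_i\|^2\le\|D_i\|^2+3/2$. Hence the derivative is negative whenever $\|D_i\|^2>2\tau$. ∎

**Lemma A.2 (Exactness and local convergence).** *Suppose the nonzero singular values of the $S_i$ are at least $1/\kappa$. Suppose $\lambda(\theta)\ge\ell^2$ for a fixed $\ell\in(0,1]$.*

*(i) $\|\Delta_0\|_F\le\sqrt{2F}/\ell$ and $\big(\frac1M\sum_k\|\Delta_k\|_F^2\big)^{1/2}\le2\sqrt{2F}/\ell$.*

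*(ii) Suppose also that the singular values of all $C_i$ lie in a fixed compact subset of $(0,\infty)$, and that $\max_i\|\Delta_i\|\le\ell/(6\kappa)$. Then $|\nabla F|_*^2\ge c_0F$, with $c_0>0$ independent of $m$ and $n$.*

*(iii) If $\theta$ is a point of the flow with $|\theta|_*=O(1)$ and $F(\theta)=o(1)$, then the rest of the trajectory has length $o(1)$ and the flow learns the split.*

*Proof.* (i) We have $P_i^\perp\Delta_iQ_i^\perp=0$ for every $i$, and $R_k=\Delta_0+\Delta_k$. Hence $P_k^\perp R_kQ_k^\perp=P_k^\perp\Delta_0Q_k^\perp$, which gives $\lambda\|\Delta_0\|_F^2\le2F$. The second bound follows from the triangle inequality.

(ii) Move $D_i$ in the direction $\Delta_iC_i^\dagger$ and $C_i$ in the direction $C_iS_i^\dagger\Delta_iQ_i^\perp$. The derivative of $D_iC_i$ is
$$\Delta_iQ_i+(S_i-\Delta_i)S_i^\dagger\Delta_iQ_i^\perp=\Delta_i-\Delta_iS_i^\dagger\Delta_iQ_i^\perp .$$
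The last term has Frobenius norm at most $\ell\|\Delta_i\|_F/6$. By (i), the derivative of $F$ is at most $-2F+F=-F$, and the direction has norm $O(\sqrt F)$. Cauchy–Schwarz gives the claim.

(iii) By (i), every $\Delta_i$ is $o(1)$. Near $\theta$, the quantities $Q_i$, $\lambda$ and $\Delta_i$ are Lipschitz with dimension-free constants. So (i) and (ii) hold, with $\ell/2$ in place of $\ell$, on a ball of fixed radius. In that ball $F$ decays exponentially and $\frac d{dt}\sqrt F\le-\frac12\sqrt{c_0}\,|\dot\theta|_*$. The trajectory therefore has length $o(1)$, stays in the ball and converges exponentially. By (i), its limit is exact. ∎

For a matrix $T$ and a number $\sigma\ge0$, define
$$H(T)=\begin{pmatrix}-I&T\\T^\top&0\end{pmatrix},\qquad\gamma(\sigma)=\frac{\sqrt{1+4\sigma^2}-1}2 .$$
The function $\gamma$ is increasing and convex, with $\gamma(0)=0$, $\gamma\le\sigma$ and $\gamma+\gamma^2=\sigma^2$.

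Each singular triple $(\sigma,u,v)$ of $T$ gives two eigenvectors of $H(T)$. The vector $(\gamma u,\sigma v)$ has eigenvalue $\gamma$, and $(\sigma u,-\gamma v)$ has eigenvalue $-1-\gamma$. All other eigenvalues are $0$ or $-1$.

Consider a bounded number of features $\sigma_ju_jv_j^\top$ with bounded strengths, and a horizon $t_*=O(\Lambda)$. A feature trained at a fixed speed $\varrho$ has *rate* $\omega_j=\varrho\gamma(\sigma_j)$ and *learning time* $\tau_j=\Lambda/\omega_j$. We assume the features are divided into *strong* ones, with $\sigma_j$ bounded away from zero, and *weak* ones, with $\tau_j\ge2t_*$. Put
$$\chi(t)=\sum_je^{-\omega_j|t-\tau_j|}.$$
Then $\int_0^{t_*}\chi=O(1)$, because a strong feature contributes at most $2/\omega_j$ and a weak one at most $t_*\sqrt\epsilon$.

**Lemma A.3 (One adapter).** *Let $T=\sum_j\sigma_ju_jv_j^\top$ be a singular value decomposition, and let*
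$$\dot D=\varrho(T-DC)C^\top,\qquad\dot C=\varrho D^\top(T-DC).$$
*Suppose $D(0)=0$, $C(0)C(0)^\top=I$ and $|C(0)v_j|=O(\epsilon)$. Suppose (G2) holds for the matrix $V$ of strong $v_j$. Then for $t\le t_*$,*
$$T-DC=\sum_{j:\,\tau_j>t}\sigma_ju_jv_j^\top+O(\chi(t)).$$

*Proof.* The factors are bounded by Lemma A.1, and the columns of $D$ stay in the span of the $u_j$. So it suffices to estimate each $u_j^\top DC$.

Stack $D$ above $C^\top$ to form $Z$. The conservation law gives $\dot Z=\varrho(H(T)Z-ZD^\top D)$. Thus $Z(t)=e^{\varrho tH(T)}Z(0)G(t)$ for an invertible contraction $G(t)$. Fix $j$ and put $q=D^\top u_j$, $p=Cv_j$, $\gamma_j=\gamma(\sigma_j)$ and $\zeta=e^{-\omega_j|t-\tau_j|}$.

If $t<\tau_j$, this formula gives $|q|=O(\epsilon e^{\omega_jt})=O(\zeta)$. Hence $u_j^\top DC=O(\zeta)$.

If $t\ge\tau_j$, then $j$ is strong. The negative eigenvector gives $\sigma_jq-\gamma_jp=O(\zeta)$. By (G2), there is $z=O(1)$ such that $v_l^\top C(0)^\top z$ equals $\epsilon$ for $l=j$ and vanishes for the other strong $l$. Apply $e^{\varrho tH(T)}$ to $Z(0)z$. The component along the positive eigenvector of feature $j$ becomes of order $1/\zeta$, and everything else stays $O(1)$. So, for some $z'$,
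$$Z(t)z'=(\gamma_ju_j,\sigma_jv_j)+O(\zeta).$$
Multiply by $Z^\top\operatorname{diag}(-I,I)$ and use $CC^\top-D^\top D=I$:
$$z'=\sigma_jp-\gamma_jq+O(\zeta)=(\sigma_j^2/\gamma_j-\gamma_j)q+O(\zeta)=q+O(\zeta).$$
Therefore $C^\top q=\sigma_jv_j+O(\zeta)$, as required. ∎

The next lemma concerns targets of the form in Assumption 5.1, now allowing the bounded strengths to vary with $n$. Assign some of the unanimous features to the common adapter. Assign every remaining feature $j$ to all clients in $\mathcal K_j$. Call these adapters the *owners* of the feature, and let $S_i$ be the sum of the features owned by $i$.

Put $\pi_{0j}=|\mathcal K_j|/M$, $\pi_{kj}=\mathbf 1_{k\in\mathcal K_j}$ and $\omega_{ij}=\rho_i\gamma(\pi_{ij}\sigma_j)$. All owners of feature $j$ have the same rate $\omega_j$. The case of one adapter alone, $M=1$ and $\tilde r=0$, is included.

We define a reference solution $\theta^\circ$. Stack the matrices $C_i(0)(I-\Pi_{\mathcal V})$, take the polar factor, and call its blocks $O_i$. Set
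$$D_i^\circ(0)=0,\qquad C_i^\circ(0)=C_i(0)\Pi_i+\big(I-C_i(0)\Pi_iC_i(0)^\top\big)^{1/2}O_i .$$
The rows of $C_i^\circ(0)$ are orthonormal, and $C_i^\circ(0)=C_i(0)+O(\epsilon)$ by (G1).

Train each reference adapter separately on $S_i$ at speed $\rho_i$. Its columns stay in $\operatorname{col}S_i$ and its rows in $\operatorname{row}S_i+\operatorname{row}O_i$. Hence $D_0^{\circ\top}D_k^\circ=0$ and $C_0^\circ C_k^{\circ\top}=0$ for all $k\ge1$. It follows that $\theta^\circ$ also solves the coupled flow (1).

**Lemma A.4 (Shadowing).** *Fix $\beta\in(0,1)$. Suppose every feature is strong or weak, and (G2) holds for the strong features owned by each adapter. Suppose $\omega_{ij}\le(1-\beta)\omega_j$ whenever $i$ does not own $j$. Let $\theta$ start from the LoRA initialization and solve (1) with an additive forcing term of size $O(\epsilon^{1+\beta})$. Then*
$$\sup_{t\le t_*}|\theta-\theta^\circ|_*\le\epsilon^{\beta-o(1)}.$$

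*Proof.* Put $a=|\theta-\theta^\circ|_*$ and work up to the first time that $a=1/\Lambda$. On this interval $\int a=O(1)$.

For feature $j$, let $\xi_j$ collect the vectors $q_i=D_i^\top u_j$ and $p_i=C_iv_j$ over all adapters. Put $a_j=|\xi_j-\xi_j^\circ|$, so that $a_j=O(a)$. Apart from the forcing,
$$\dot q_i=\rho_i\Big(\pi_{ij}\sigma_jp_i-\sum_lm_{il}C_iC_l^\top q_l\Big),\qquad\dot p_i=\rho_i\Big(\pi_{ij}\sigma_jq_i-\sum_lm_{il}D_i^\top D_lp_l\Big).$$
Here $m_{ii}=m_{k0}=1$, $m_{0k}=1/M$, and the other weights vanish.

View this as a linear system for $\xi_j$. At $\theta^\circ$ its matrix is block diagonal over adapters, and block $i$ is symmetric with largest eigenvalue at most $\omega_{ij}$. At $\theta$ the matrix differs by $O(a)$. Hence $|\xi_j|=O(\epsilon e^{\omega_jt})$.

The initial difference $\xi_j-\xi_j^\circ$ has size $O(\epsilon)$ and is supported on non-owners. Duhamel's formula gives
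$$a_j=O\Big(\epsilon e^{(1-\beta)\omega_jt}+\epsilon e^{\omega_jt}\Big[\int_0^ta+\Lambda\epsilon^\beta\Big]\Big).$$
For $t<\tau_j$, this is $O(\Lambda\epsilon^\beta+\chi\int_0^ta)$.

Write $\theta-\theta^\circ=(D_i',C_i')_i$. Dropping the nonnegative Gauss–Newton part of the Hessian,
$$-\nabla^2F(\theta^\circ)[\theta-\theta^\circ,\theta-\theta^\circ]\le\frac2M\sum_k\langle R_k^\circ,\,D_0'C_0'+D_k'C_k'\rangle .$$
By Lemma A.3, the right side is $O(\chi a^2+\sum_{j:\tau_j>t}a_j^2)$. A Taylor expansion of $\nabla F$ now yields
$$\dot a\le O\Big(\chi\Big[a+\int_0^ta\Big]+a^2+\Lambda\epsilon^\beta\Big).$$
Thus $\tilde a=a+\Lambda^{-1/2}\int_0^ta$ satisfies
$$\dot{\tilde a}\le O(\Lambda^{1/2}\chi+\Lambda^{-1/2})\,\tilde a+O(\Lambda\epsilon^\beta).$$
Gronwall's inequality gives $\tilde a\le e^{O(\sqrt\Lambda)}\Lambda^2\epsilon^\beta=\epsilon^{\beta-o(1)}$. In particular $a$ never reaches $1/\Lambda$. ∎

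## Appendix B: Proof of Theorem 4.2

In this appendix, $c$ and $c_1$ denote constants that depend only on $\kappa$ and are bounded by polynomials in it. The value of $c$ may change between occurrences. Put
$$b=4\sqrt\kappa,\qquad\gamma_*=\gamma\big(1/(2\kappa)\big).$$
Then $\gamma_*<1$ and $1/\gamma_*\le c$.

Lemma B.1 supplies $c_1\ge1$. Define
$$t_1=\frac{2\Lambda}{\rho\gamma_*},\qquad t_2=\Big(1+\frac{8c_1}{\gamma_*}\Big)t_1,\qquad t_3=\frac{5\Lambda}{\gamma_*},\qquad t_4=\frac{10\Lambda}{\gamma_*}.$$
We choose $\delta>0$ to satisfy the finitely many conditions of the form $\delta\le1/c$ that appear below. We then choose $K\ge5/\gamma_*$ so large that $\rho\ge K$ and $\mu\le1/K$ imply
$$\mu\le\delta^3,\qquad c_1t_2\le\Lambda/20,\qquad\rho\kappa\mu t_2\le\Lambda/2. \tag{4}$$
A polynomial in $\kappa$ suffices. Note that $M\ge1/\mu\ge\delta^{-3}$.

### B.1 Lemmas

Fix a client $k$ and a vector $z_0\in\mathbb R^{\tilde r}$. We follow one combination of the client's factors, which we call a *probe*.

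Let $N_k$ project onto the orthogonal complement of $\mathcal V+\sum_{i\ne k}\operatorname{row}C_i(0)$. Let $\dot z=D_k^\top D_kz$ with $z(0)=z_0$. The map $z_0\mapsto z(t)$ is invertible and $|z(t)|\ge|z_0|$. Put
$$f=N_kC_k(0)^\top z_0,\quad d=D_kz,\quad g=C_k^\top z-f,\quad y_i=C_if\ \ (i\ne k),\quad w=By_0 .$$
The vector $f$ is constant in time, and $W_lf=0$ for every $l$. Equations (1) and (3) give
$$\begin{aligned}
\dot d&=-d+T_kg-w-D_k\Xi_kz,\qquad\dot g=T_k^\top d,\qquad\dot z=D_k^\top d,\\
\dot y_l&=-D_l^\top(w+D_ly_l)\qquad(l\ne0,k),\\
\dot y_0&=-\frac\rho MB^\top\Big[w+w'+\sum_{l\ne0,k}(w+D_ly_l)\Big],\\
w'&:=(I+D_kD_k^\top)d+D_k\Xi_kz-D_kC_kg .
\end{aligned} \tag{5}$$
Here we used that $D_kC_kf=w'$, which follows from (3). We regard (5) as a linear system for
$$\xi=\big(d,\ g,\ \sqrt{M/\rho}\,y_0,\ (y_l)_{l\ne0,k},\ \epsilon\Lambda z\big).$$
Initially $d=0$, $y_i=0$, and $|g|=O(\epsilon|z_0|)$ by (G1). So $|\xi(0)|=O(\epsilon\Lambda|z_0|)$.

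The scaling of $z$ ensures $|\Xi_kz|=o(|\xi|)$. The scaling of $y_0$ gives the identity
$$\frac12\frac d{dt}\Big(\frac M\rho|y_0|^2+\sum_{l\ne0,k}|y_l|^2\Big)=-|w|^2-\sum_{l\ne0,k}|w+D_ly_l|^2-w^\top w'. \tag{6}$$

**Lemma B.1 (Crude growth).** *Whenever $\|T_k\|\le18\kappa$ and $\|D_k\|,\|C_k\|\le b$, every solution of (5) satisfies $\frac d{dt}|\xi|\le c_1|\xi|$.*

*Proof.* We have $|w'|\le c|\xi|$. By (5) and (6), $\frac12\frac d{dt}|\xi|^2\le c|\xi|^2+c|w||\xi|-|w|^2\le c_1|\xi|^2$. ∎

**Lemma B.2 (The common adapter learns first).** *On $[0,t_2]$, every probe satisfies*
$$|\xi(t)|\le O(\epsilon\Lambda)e^{c_1t}|z_0|\le\epsilon^{0.9}|z_0|, \tag{7}$$
*and $\|D_k\|\le\epsilon^{0.9}$. There is a path $(B^\circ,A^\circ)$, determined by $A(0)$ alone, with the following properties.*

- *It is within $\epsilon^{0.6}$ of $(B,A)$ on $[0,t_2]$, and $\|B^\circ\|,\|A^\circ\|\le b$.*
- *The rows of $A^\circ$ lie in $\mathcal V+\operatorname{row}A(0)$.*
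- *On $[t_1,t_2]$, both $\|S_0-B^\circ A^\circ\|$ and $\|\Delta_0\|$ are at most $3\kappa\mu\le\delta/2$.*

*Proof.* Put $X_k=D_kC_k$. As long as every $\|D_k\|\le1/2$, we have $\|X_k\|\le1$ and $\|T_0\|\le3\kappa$. Lemma A.1 gives $\|B\|,\|A\|\le b$, so $\|T_k\|\le18\kappa$. Lemma B.1 and (4) then give (7). Since $|z|\ge|z_0|$, this implies $\|D_k\|\le\epsilon^{0.9}$. So the condition $\|D_k\|\le1/2$ persists up to $t_2$.

Let $\Pi$ project onto $\mathcal V+\operatorname{row}A(0)$. We have $\Pi C_k^\top z=\Pi g$ and $AC_k^\top z=y_0+Ag$. Hence $C_k\Pi$ and $C_kA^\top$ are $O(\epsilon^{0.9})$.

The matrix $A'=A(I-\Pi)$ starts at zero and satisfies $\dot A'=-\rho B^\top BA'+O(\epsilon^{0.9})$. So $A'=O(\Lambda\epsilon^{0.9})$.

The pair $(B,A\Pi)$ follows the one-adapter flow for the target $\bar W$ at speed $\rho$, with forcing terms
$$-\rho\big(BA'A'^\top+\bar XA^\top\big)\qquad\text{and}\qquad-\rho B^\top\bar X\Pi .$$
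Both are $O(\Lambda^2\epsilon^{1.8})$.

For unit vectors $u,v$, Cauchy–Schwarz gives $|u^\top\bar Sv|\le\frac\kappa M\sum_k|P_ku||\Pi_kv|\le\kappa\mu$. So the first $\operatorname{rank}S_0$ singular values of $\bar W=S_0+\bar S$ are at least $1/(2\kappa)$. These features are strong, with $\tau_j\le t_1/2$. The other singular values are at most $\kappa\mu$, so by (4) those features are weak for the horizon $t_2$.

Apply Lemma A.4 to this single adapter with $\beta=0.7$. Its reference solution has the first two properties. On $[t_1,t_2]$ we have $\chi=o(1)$, so Lemma A.3 gives $\|\bar W-B^\circ A^\circ\|\le\kappa\mu+o(1)$. Since $\mu\ge1/M$, the third property follows. ∎

Let $\mathcal E_k$ be the span of the eigenvectors of $H(S_k)$ with positive eigenvalues. Its dimension is $\operatorname{rank}S_k$, and those eigenvalues are at least $\gamma_*$. Let $\xi_+$ be the projection of $(d,g)$ onto $\mathcal E_k$. Let $\xi_-=\xi-\xi_+$, which includes all the remaining coordinates. Define
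$$\mathcal Q=\delta|\xi_+|^2-|\xi_-|^2,\qquad\mathcal N=\delta|\xi_+|^2+|\xi_-|^2 .$$

**Lemma B.3 (Invariant cone).** *Suppose that at some instant $\|T_k-S_k\|\le\delta$. Suppose also that $\|D_l\|,\|C_l\|\le b$ and $\|P_l^\perp D_l\|\le2b\delta$ for all $l\ge1$. At that instant, every solution of (5) satisfies*
$$\dot{\mathcal Q}\ge\gamma_*\mathcal Q+\frac{\gamma_*}2\mathcal N,\qquad\frac d{dt}|\xi_-|^2\le\frac{\gamma_*}{100}\mathcal N. \tag{8}$$

*Proof.* We have $|w+D_ly_l|^2\ge\frac12|P_l^\perp w|^2-4b^2\delta^2|y_l|^2$. Also $\sum_{l=1}^M|P_l^\perp w|^2\ge M(1-\mu)|w|^2$. So the right side of (6) is at most $-\frac M4|w|^2+c\delta^2|\xi|^2+c|w||\xi|$.

The derivative of $(d,g)$ equals $H(S_k)(d,g)-(w,0)$, up to an error of norm at most $2\delta|\xi|$. The $z$-coordinate contributes $o(|\xi|^2)$. Therefore
$$\begin{aligned}
\tfrac12\tfrac d{dt}|\xi_+|^2&\ge\gamma_*|\xi_+|^2-2\delta|\xi|^2-|w||\xi|,\\
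\tfrac12\tfrac d{dt}|\xi_-|^2&\le2\delta|\xi||\xi_-|+c\delta^2|\xi|^2+c|w||\xi|-\tfrac M4|w|^2 .
\end{aligned}$$
In both $-\dot{\mathcal Q}$ and $\frac d{dt}|\xi_-|^2$, the terms involving $w$ total at most $c|\xi|^2/M\le c\delta^2|\xi|^2$.

Since $\delta|\xi|^2\le\mathcal N$, we have $\delta|\xi||\xi_-|\le\sqrt\delta\,\mathcal N$ and $\delta^2|\xi|^2\le\delta\mathcal N$. Hence
$$\dot{\mathcal Q}\ge\gamma_*(\mathcal Q+\mathcal N)-c\sqrt\delta\,\mathcal N,\qquad\tfrac d{dt}|\xi_-|^2\le c\sqrt\delta\,\mathcal N .$$
Choose $\delta$ so that $c\sqrt\delta\le\gamma_*/100$. ∎

**Lemma B.4 (Private row spaces stay diverse).** *On $[t_1,t_4]$, the hypotheses of Lemma B.3 hold for every client. Moreover $\|\Delta_0\|\le\delta$, $\|\bar Q\|\le9\delta$ and $\|B\|,\|A\|\le b$.*

*Proof.* Let $[t_1,t']\subseteq[t_1,t_4]$ be the maximal interval on which $\|\Delta_0\|\le\delta$. We prove the other claims on this interval and then show that $t'=t_4$.

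*Column spaces.* Since $T_k=S_k+\Delta_0$, Lemma A.1 bounds the private factors by $b$. Also
$$\tfrac d{dt}P_k^\perp D_k=P_k^\perp\Delta_0C_k^\top-P_k^\perp D_k\,C_kC_k^\top .$$
As $C_kC_k^\top\succeq I/2$ and $D_k(t_1)=o(1)$, we get $\|P_k^\perp D_k\|\le2b\delta$. So (8) applies.

*Row spaces.* If a probe has $\mathcal Q(t)\le0$, then (8) shows that $\mathcal Q\le0$ on all of $[t_1,t]$. On that interval $\mathcal N\le2|\xi_-|^2$. Using (8) and (7),
$$\mathcal Q(t)\le0\quad\Longrightarrow\quad|\xi_-(t)|\le e^{\gamma_*(t-t_1)/100}|\xi(t_1)|\le\epsilon^{0.8}|z_0|. \tag{9}$$
If instead $\mathcal Q(t)>0$, then $|\xi_-|\le\sqrt\delta|\xi_+|$.

Put $v=C_k^\top z=f+g$. By (3), $|v|^2\ge|d|^2+|z_0|^2/2$. Since $(0,f)\perp\mathcal E_k$, we also have $|\xi_+|\le|(d,v)|\le\sqrt2|v|$. In both cases, then, $|\xi_-|\le2\sqrt\delta|v|$.

Thus every $v\in\operatorname{row}C_k$ is within $2\sqrt\delta|v|$ of the space
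$$\mathcal Y_k=\operatorname{row}S_k\oplus\operatorname{range}\big(N_kC_k(0)^\top\big).$$
The second summands are orthogonal to $\mathcal V$. By (G1), they are pairwise orthogonal up to $O(\epsilon)$. So the average of the projectors onto the $\mathcal Y_k$ has norm at most $2\mu$. For a unit vector $x$ we have $|Q_kx|\le|\Pi_{\mathcal Y_k}x|+2\sqrt\delta$. Hence $\|\bar Q\|\le4\mu+8\delta\le9\delta$.

*The common target.* Write $\Delta_k=P_k\Delta_k-(P_k^\perp D_k)C_kQ_k$. Averaging and using Cauchy–Schwarz,
$$\|\bar\Delta\|\le(\kappa+b^2)\sqrt\mu+2b^2\delta\,\|\bar Q\|^{1/2}\le c\delta^{3/2}.$$
So $T_0=S_0+\bar\Delta$ still has norm at most $3\kappa$, and $\|B\|,\|A\|\le b$.

*Closing the argument.* For any $i$, we have $\dot\Delta_i=-\rho_i(R_iC_i^\top C_i+D_iD_i^\top R_i)$. If $(u,v)$ is a top singular pair of $\Delta_i\ne0$, this gives
$$\tfrac d{dt}\|\Delta_i\|\le\rho_i\Big[-\big(|C_iv|^2+|D_i^\top u|^2\big)\|\Delta_i\|+2b^2\|R_i-\Delta_i\|\Big]. \tag{10}$$

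Take $i=0$, so that $R_0-\Delta_0=\bar\Delta$. From $\Delta_0=\Delta_0Q_0+P_0\Delta_0Q_0^\perp$ we get $|Q_0v|+|P_0u|\ge1$. If $|Q_0v|\ge1/2$, then $|C_0v|\ge1/4$. Otherwise
$$b|D_0^\top u|\ge|(S_0-\Delta_0)^\top u|\ge\frac1{2\kappa}-\delta\ge\frac1{4\kappa}.$$
By (10), $\|\Delta_0\|$ decreases whenever it exceeds $c\delta^{3/2}$, and we choose $\delta$ so that $c\delta^{3/2}\le\delta/2$. Since $\|\Delta_0(t_1)\|\le\delta/2$, it never exceeds $\delta/2$. Hence $t'=t_4$. ∎

**Lemma B.5 (Every private direction enters the cone).** *For each $k$ there is a subspace $\mathcal Z_k\subseteq\mathbb R^{\tilde r}$ of dimension $\operatorname{rank}S_k$ such that $\mathcal Q(t_2)>0$ for every nonzero $z_0\in\mathcal Z_k$.*

*Proof.* Assume $S_k\ne0$, since otherwise there is nothing to prove.

*A system independent of $C_k(0)$.* In (5), set $D_l=0$ for all $l\ge1$ and replace $(B,A)$ by $(B^\circ,A^\circ)$. The coordinates $y_l$ for $l\ne0$, and $z$, then decouple, and we set them to zero. For $\hat\xi=(d,g,\tilde y)$ with $\tilde y=\sqrt{M/\rho}\,y_0$, the result is $\dot{\hat\xi}=\mathcal H(t)\hat\xi$, where
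$$\mathcal H=\begin{pmatrix}-I&T^\circ&-\tilde B\\T^{\circ\top}&0&0\\-\tilde B^\top&0&-M\tilde B^\top\tilde B\end{pmatrix},\qquad T^\circ=W_k-B^\circ A^\circ,\quad\tilde B=\sqrt{\rho/M}\,B^\circ .$$

Let $U_1$ and $U_2$ be its propagators over $[0,t_1]$ and $[t_1,t_2]$. Since $\mathcal H$ is symmetric, their transposes are the propagators obtained by running the coefficients in reverse order. Lemmas B.1 and B.3 use only the coefficients at a single instant. So in either order, Lemma B.1 applies on $[0,t_2]$ and Lemma B.3 applies on $[t_1,t_2]$.

*A monotone form.* Let $\mathcal J=|g|^2-|d|^2-|\tilde y|^2$. With $w=\tilde B\tilde y$, in either order,
$$\tfrac12\dot{\mathcal J}=|d|^2+2d^\top w+M|w|^2\ge0 .$$
On $\mathcal E_k$ we have $\mathcal J(\phi)\ge|\phi|^2/(3\kappa)$. Indeed, the eigenvectors are $\mathcal J$-orthogonal, and $(\sigma^2-\gamma^2)/(\sigma^2+\gamma^2)=1/(1+2\gamma)$.

Take $\phi\in\mathcal E_k$ and put $\psi=U_2^\top\phi$. Since $\gamma_*(t_2-t_1)=8c_1t_1$, (8) gives
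$$|\psi_-|\le\sqrt\delta|\psi_+|,\qquad|\psi_+|\ge e^{4c_1t_1}|\phi|.$$
For small $\delta$ it follows that
$$\mathcal J(U_1^\top\psi)\ge\mathcal J(\psi)\ge\Big(\frac1{3\kappa}-3\sqrt\delta\Big)|\psi_+|^2\ge\frac{e^{8c_1t_1}}{4\kappa}|\phi|^2 .$$

Let $\Gamma:\mathbb R^n\to\mathcal E_k$ map $g$ to $\big(U_2U_1(0,g,0)\big)_+$. Then $\Gamma^\top\phi$ is the $g$-coordinate of $U_1^\top\psi$. Since $\mathcal J\le|g|^2$,
$$|\Gamma^\top\phi|\ge\frac{e^{4c_1t_1}}{2\sqrt\kappa}\,|\phi| .$$

*Anti-concentration.* The $g$-coordinate starts in $\operatorname{row}S_k$ and changes only by vectors $T^{\circ\top}d$. So $\operatorname{range}\Gamma^\top\subseteq\mathcal V+\operatorname{row}A(0)$. Hence $\Gamma f=0$, and $\Gamma g(0)=\Gamma C_k(0)^\top z_0$.

The map $\Gamma$ depends on $A(0)$ alone. Apply (G2) to an orthonormal basis $V$ of $\operatorname{range}\Gamma^\top$, and let $\mathcal Z_k=\operatorname{range}(C_k(0)V)$. For $z_0\in\mathcal Z_k$,
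$$|\Gamma g(0)|\ge\frac{\epsilon\,e^{4c_1t_1}}{2h\sqrt\kappa}\,|z_0|. \tag{11}$$

*Comparison with the true probe.* By Lemma B.2, the first three blocks of the true $\xi$ satisfy the $\mathcal H$-system with forcing $O(\epsilon^{0.6}|\xi|)=O(\epsilon^{1.5}|z_0|)$. The propagators have norm at most $e^{c_1t_2}\le\epsilon^{-0.05}$. So $\xi_+(t_2)=\Gamma g(0)+O(\epsilon^{1.4}|z_0|)$.

If $\mathcal Q(t_2)\le0$, then (7) and (9) would give
$$|\xi_+(t_2)|\le\delta^{-1/2}|\xi_-(t_2)|=O\big(\epsilon\Lambda e^{1.08c_1t_1}|z_0|\big).$$
Since $t_1$ is a fixed positive multiple of $\Lambda$, this contradicts (11) for large $n$. ∎

### B.2 Proof

Take a nonzero $z_0\in\mathcal Z_k$. By Lemma B.5 and (8), $\mathcal Q$ stays positive on $[t_2,t_4]$. The last coordinate of $\xi$ gives $\mathcal N\ge\epsilon^2\Lambda^2|z_0|^2$. So (8) yields $\mathcal Q(t_2+1)\ge\epsilon^2|z_0|^2$, and then $\mathcal Q\ge\epsilon^{-1}|z_0|^2$ on $[t_3,t_4]$.

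On $[t_3,t_4]$ we therefore have $|f|=o(|\xi_+|)$ and $|\xi_-|\le\sqrt\delta|\xi_+|$. The map $z_0\mapsto\xi_+$ is injective on $\mathcal Z_k$, so it is onto $\mathcal E_k$.

Every unit vector $v'\in\operatorname{row}S_k$ is the $g$-coordinate of an element of $\mathcal E_k$ of norm at most $\sqrt2$. The corresponding probe has $|C_k^\top z-v'|\le2\sqrt\delta$. Hence
$$\|\Delta_kQ_k^\perp\|=\|S_kQ_k^\perp\|\le2\kappa\sqrt\delta\qquad\text{on }[t_3,t_4].$$

Whenever $\|\Delta_k\|\ge4\kappa\sqrt\delta$, a top right singular vector $v$ of $\Delta_k$ must have $|Q_kv|\ge1/2$. Then (10) gives
$$\tfrac d{dt}\|\Delta_k\|\le-\|\Delta_k\|/16+2b^2\delta .$$
So on $[7\Lambda/\gamma_*,t_4]$ we have $\max_i\|\Delta_i\|\le c\sqrt\delta\le1/(12\kappa)$.

On the same interval, (2) and Lemma B.4 give $\lambda\ge1-\mu-9\delta\ge1/4$. Lemma A.2(ii) with $\ell=1/2$ shows that $F$ decays at a rate independent of $n$ for a time of order $\Lambda$. Since $F\le F(\theta(0))=O(1)$, we get $F(\theta(t_4))=o(1)$.

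Lemma A.2(iii) now shows that the flow learns the split, and that every $\Delta_i$ remains $o(1)$ after time $t_4\le K\log n$. ∎

## Appendix C: Proof of Theorem 5.2

In both parts all features are strong. We take $t_*=2\max_j\tau_j$, so that $\chi(t_*)=O(\epsilon)$.

**Part (a).** Assign the unanimous features to the common adapter and the others to their holders. For a unanimous feature, a non-owner's rate is $1/\rho$ times the owner's. For any other feature the ratio is at most $\rho\pi$, because $\gamma$ is convex and $\gamma(0)=0$. Both ratios are below one.

Lemmas A.3 and A.4 give $\theta(t_*)=\theta^\circ(t_*)+o(1)$ and $F(\theta(t_*))=o(1)$. It remains to bound $\lambda$.

At $\theta^\circ$ we have $P_0P_k=0$, $Q_0Q_k=0$ and $Q_k\preceq\Pi_k+O_k^\top O_k$. So both $\|\bar P\|$ and $\|\bar Q\|$ are at most $\max(\pi,1/M)\le1-1/M$. For any $E$,
$$\|P_k^\perp EQ_k^\perp\|_F^2\ge\|P_0EQ_k^\perp\|_F^2+\|P_k^\perp P_0^\perp EQ_0\|_F^2 .$$
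The average of the right side is at least $\frac1M\big(\|P_0E\|_F^2+\|P_0^\perp EQ_0\|_F^2\big)$. Adding $\|P_0^\perp EQ_0^\perp\|_F^2$ gives $\lambda(\theta^\circ)\ge1/M$.

Hence $\lambda(\theta(t_*))\ge1/(2M)$ for large $n$, and Lemma A.2(iii) applies.

**Part (b).** Assign every feature to its holders, so that $B^\circ\equiv0$. On each feature, the common adapter's rate is at most $\rho<1$ times the owners' rate. Lemmas A.3 and A.4 give $\sup_{t\le t_*}\|B\|=o(1)$ and $F(\theta(t_*))=o(1)$, with bounded factors.

The columns of every $D_i$ stay in the span of the $u_j$. The rows of every $C_i$ stay in the span of the $v_j$ and all the initial rows. Choose orthonormal bases of these spaces that begin with the $u_j$ and the $v_j$. In these coordinates, $F$ is a fixed nonnegative polynomial that does not depend on $n$.

We use the gradient inequality of Łojasiewicz (1963), in the following form obtained by compactness. For a nonnegative polynomial $F$ and a closed ball, there are $c_0>0$ and $\vartheta\in(0,1)$ such that $|\nabla F|_*\ge c_0F^\vartheta$ at all points of the ball with $F\le c_0$.

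Along the flow this gives $\frac d{dt}F^{1-\vartheta}\le-c_0(1-\vartheta)|\dot\theta|_*$. So the trajectory after $t_*$ has length $O\big(F(\theta(t_*))^{1-\vartheta}\big)=o(1)$, stays in a fixed ball, and converges to a zero of $F$. In particular $\sup_t\|BA\|=o(1)$. ∎

## Appendix D: Proof of Theorem 6.1

We use a lock-in argument from stochastic approximation (see Borkar, 2008). The instance is now fixed, and the constants $c_0$ and $c$ may depend on it.

Let $\theta^t$ be the state after $t$ rounds. The next state is a polynomial in $\alpha_t$, $\theta^t$ and the Gaussian samples. Expanding in $\alpha_t$,
$$\theta^{t+1}=\theta^t-I_0\alpha_t\nabla F(\theta^t)+\alpha_t\zeta_t+\alpha_t^2\zeta_t'. \tag{12}$$
Here $\zeta_t$ is conditionally centered. Each conditional moment of $\zeta_t$ and $\zeta_t'$ is bounded when $\theta^t$ ranges over a bounded set. The drift between local copies and the hypergradient correction belong to $\zeta_t'$.

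Let $\theta^\infty$ be the limit of the flow. Choose a ball $\mathcal U$ around it on which parts (i) and (ii) of Lemma A.2 hold. Fix $\nu>0$ smaller than half its radius.

*Reaching the ball.* The flow is within $\nu/2$ of $\theta^\infty$ at some finite time $s$. Let $t'$ be the first round with $I_0\sum_{t<t'}\alpha_t\ge s$. Stop the iteration if it leaves a unit neighborhood of the flow's trajectory. We have $\sum_t\alpha_t^2\to0$ as $t_0\to\infty$. Doob's inequality and the discrete Gronwall inequality, applied to (12), then give $|\theta^{t'}-\theta^\infty|_*\le\nu$ with probability tending to one. Condition on this event.

*Staying in the ball.* Let $\mathcal A_t$ be the event that $\theta^{t'},\dots,\theta^t\in\mathcal U$, and put $a_t=\mathbb E[F(\theta^t)\mathbf 1_{\mathcal A_t}]$. Since $F$ is a nonnegative polynomial, (12) and Lemma A.2(ii) give
$$a_{t+1}\le(1-c_0\alpha_t)a_t+c\alpha_t^2 .$$
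We have $\alpha_t-\alpha_{t+1}=o(\alpha_t^2)$. For large $t_0$, induction therefore gives
$$a_t\le c\nu^2\prod_{t'\le l<t}(1-c_0\alpha_l)+c\alpha_t .$$
On $\mathcal U$ we have $|\nabla F|_*\le c\sqrt F$. Hence
$$\mathbb E\sum_{t\ge t'}\alpha_t|\nabla F(\theta^t)|_*\mathbf 1_{\mathcal A_t}\le c\nu+c\sum_t\alpha_t^{3/2}\le c\big(\nu+t_0^{-1/8}\big).$$

The stopped martingale in (12) is bounded in $L^2$, and its maximum has expectation at most $ct_0^{-1/4}$. The stopped remainders have expected total norm at most $ct_0^{-1/2}$. By Markov's inequality, the probability of ever leaving $\mathcal U$ is at most $c(\nu+t_0^{-1/8})$.

*The limit.* All three stopped series converge almost surely, so $\theta^t$ converges on the event that it stays in $\mathcal U$. Since $a_t\to0$, Fatou's lemma shows that $F$ vanishes at the limit. By Lemma A.2(i), the limit has $BA=S_0$ and $D_kC_k=S_k$. Letting $t_0\to\infty$ and then $\nu\to0$ completes the proof. ∎
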